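# Finite Tests for Confluence Modulo Equivalence with Invariants in Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is confluent modulo an equivalence if equivalent inputs always lead to equivalent results. For terminating programs in Constraint Handling Rules (CHR), Gall and Frühwirth characterized this property relative to an invariant. Their criterion requires a congruence with a split property, which already fails when duplicate constraints are ignored, and its test is infinite in general.

We give a necessary and sufficient criterion for arbitrary congruences and invariants, based on a ranking of the states. We then consider congruences generated by finitely many equations, and invariants that forbid patterns and restrict numbers of constraints. For these we obtain finite tests, and decision procedures under standard effectiveness assumptions, in three cases:

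- the program terminates and the equations are *direct*, a class that includes data equivalences, duplicates and garbage;
- the program terminates modulo the congruence;
- the program terminates on all states and the equations are ground.

In the first case deletions must preserve the invariant, and in the other two the congruence must maintain it. With one variable per equation, the problem is undecidable for terminating programs, even for a fixed decidable congruence and the trivial invariant.

## 1 Introduction

A confluent program may apply its rules in any order without affecting the result. For terminating programs in *Constraint Handling Rules* (CHR) [9], confluence is decided by inspecting finitely many overlaps of rules [1].

Many useful programs fail this test for harmless reasons. The offending state may be one that never occurs, or the two results may represent the same data. The first situation is handled by restricting attention to an *invariant* [7, 18]. The second is handled by *confluence modulo an equivalence* [4, 14].

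Gall and Frühwirth [10] combined both notions for the standard semantics of CHR. Their criterion is necessary and sufficient, but it has two limitations. First, the equivalence must be a congruence with the *split property*: every decomposition of a state has to be mirrored in every equivalent state. This excludes, for instance, the identification of two copies of a constraint with one. Second, the test ranges over all states equivalent to the head of a rule, so it is infinite in general.

We remove the first limitation and determine several cases in which the second can be removed. Our contributions are

- a necessary and sufficient criterion for every congruence and every invariant, which asks for a ranking and a joinable set of test cases (Theorem 1);
- a finite test for finite sets of equations and *structural* invariants, if either the equations are direct, the program terminates and deletions preserve the invariant, or the program terminates modulo a congruence that maintains the invariant (Theorem 2);
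- a finite test for every finite set of ground equations and every structural invariant that it maintains, provided that the program terminates on the invariant states extended by the ground constraints of the equations (Theorem 3);
- undecidability for terminating programs and a fixed set of equations with at most one variable each (Theorem 4).

The classical finite tests for rewriting modulo equations assume termination modulo the equations. This assumption is often false in CHR: if duplicates are ignored, a constraint can be copied and the copy consumed forever. The results for direct and for ground equations do not need it. In Theorem 3 only the equations are ground, while the program and its states may contain arbitrary terms and variables.

Section 2 fixes the notation and Section 3 introduces equations. Section 4 proves the general criterion and the first finite test. Sections 5 and 6 treat ground equations and undecidability, and Section 7 compares the results with earlier work. Three technical proofs are given in the appendix.

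## 2 Preliminaries

### 2.1 Confluence Modulo Equivalence

Let $\mapsto$ be a transition relation and $\approx$ an equivalence relation on a set of states. A state without successor is *final*. If $\sigma\mapsto^+\tau$, then $\tau$ is a *proper reduct* of $\sigma$. An *invariant* $\mathcal I$ is a set of states closed under $\mapsto$, and its elements are the *$\mathcal I$-states*. The system is *$\mathcal I$-terminating* if no infinite derivation starts in $\mathcal I$. The relation $\approx$ *maintains* $\mathcal I$ if $\mathcal I$ is a union of its classes.

**Definition 1 (confluence modulo equivalence).** A *join* of $\tau$ and $\tau'$ consists of derivations $\tau\mapsto^*u$ and $\tau'\mapsto^*v$ with $u\approx v$. We call $u,v$ its *ends*. The system is *$\mathcal I$-confluent modulo $\approx$* if $\tau,\tau'$ have a join whenever $\sigma\mapsto^*\tau$ and $\sigma'\mapsto^*\tau'$ for $\mathcal I$-states $\sigma\approx\sigma'$.

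**Definition 2 (corner, cf. [4]).** Let ${\parallel}\subseteq{\approx}$ be reflexive and symmetric. A triple $(\tau,\sigma,\tau')$ with $\sigma\mapsto\tau$ is an *$\alpha$-corner* if $\sigma\mapsto\tau'$, and a *$\beta$-corner for $\parallel$* if $\sigma\parallel\tau'$. It has *source* $\sigma$ and *wings* $\tau,\tau'$. It is an *$\mathcal I$-corner* if all three states are in $\mathcal I$, and *joinable* if its wings have a join.

Suppose that the system is $\mathcal I$-terminating. For $\sigma\in\mathcal I$, let $\mathrm{NF}(\sigma)$ be the nonempty set of $\approx$-classes of final states reachable from $\sigma$. We call $\sigma$ *ambiguous* if $|\mathrm{NF}(\sigma)|\ge2$. A *bad pair* consists of $\mathcal I$-states $\sigma\approx\sigma'$ with $|\mathrm{NF}(\sigma)\cup\mathrm{NF}(\sigma')|\ge2$. Since every derivation extends to a final state, $\mathcal I$-confluence modulo $\approx$ holds if and only if there is no bad pair.

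### 2.2 Constraint Handling Rules

We use the equivalence-based semantics [18, 19], as [10] does. There are finitely many CHR constraint symbols, say $s$. Built-in constraints are interpreted in a fixed domain, include equality, and are closed under conjunction and existential quantification. We write $B\models B'$ for entailment. Global and local variables are drawn from two separate infinite supplies, so the set of global variables need not be recorded in a state.

**Definition 3 (state).** A *representative* $\langle\mathbb G;B\rangle$ consists of a multiset $\mathbb G$ of CHR constraints and a built-in store $B$. Take two representatives whose local variables $\bar y_1,\bar y_2$ have been renamed apart. They are identified if both stores are unsatisfiable, or if
$$B_1\models\exists\bar y_2\,(\mathbb G_1=\mathbb G_2\wedge B_2)\quad\text{and}\quad B_2\models\exists\bar y_1\,(\mathbb G_1=\mathbb G_2\wedge B_1).$$
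Here $\mathbb G_1=\mathbb G_2$ equates the arguments along one fixed symbol-preserving bijection. A *state* is a class of representatives. The class with unsatisfiable store is the failed state $\bot$.

We denote states by their representatives and omit a trivial store. For $\sigma\ne\bot$, the vector $\#\sigma\in\mathbb N^s$ counts the constraints of each symbol.

**Definition 4 (program).** A program $\mathcal P$ is a finite set of rules $H\Leftrightarrow G\mid B_c,B_b$, with a nonempty multiset $H$ as head, a guard $G$, and a body of CHR constraints $B_c$ and built-ins $B_b$. Kept head constraints are listed in both $H$ and $B_c$. Each variant of a rule gives the transitions
$$\langle H\uplus K;\,G\wedge B\rangle\mapsto\langle B_c\uplus K;\,G\wedge B_b\wedge B\rangle$$
with $G\wedge B$ satisfiable. Variables that occur only in the body are new and local. In particular, $\bot$ is final.

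The setting is *effective* if entailment is decidable and every state has a finite, computable set of successors. Finite trees with equality are an example, provided that guard variables occur in the head.

**Example 1 (Set Items, after [4]).** The rule
$$\mathit{set}(L),\ \mathit{item}(A)\Leftrightarrow \mathit{set}([A|L])$$
collects items in a list. The invariant $\mathcal S$ allows at most one $\mathit{set}$ constraint. We want to ignore order and repetitions in the list, as well as repetitions of items.

The *merge* $\sigma\diamond_W\delta$ is formed from representatives with disjoint local variables. It unites their multisets, conjoins their stores, and makes the global variables in $W$ local. We omit $W$ if it is empty. CHR is *monotone* [18]: if $\sigma\mapsto\tau$, then either $\sigma\diamond_W\delta\mapsto\tau\diamond_W\delta$ or both merges are $\bot$.

### 2.3 Confluence of CHR Programs

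An equivalence relation is a *congruence* if $\sigma\approx\sigma'$ and $\delta\approx\delta'$ imply $\sigma\diamond_W\delta\approx\sigma'\diamond_W\delta'$ for all $W$. Renaming a global variable $X$ to a new variable $Y$ is a merge with $\langle\emptyset;X=Y\rangle$ that hides $X$. Congruences are therefore invariant under renaming. Monotonicity gives the following fact at once.

**Lemma 1 (joinability [10]).** Let $\approx$ be a congruence and $\delta\approx\delta'$. A join of $\tau,\tau'$ with ends $u,v$ yields a join of $\tau\diamond_W\delta$ and $\tau'\diamond_W\delta'$ with ends $u\diamond_W\delta$ and $v\diamond_W\delta'$.

A congruence has the *split property* if $\sigma_1\diamond\sigma_2\approx\sigma'$ implies $\sigma'=\sigma_1'\diamond\sigma_2'$ for some $\sigma_i'\approx\sigma_i$. The criterion of [10] assumes this property, that $\approx$ maintains $\mathcal I$, that $\mathcal P$ is $\mathcal I$-terminating, and that overlaps and rule heads have well-defined minimal extensions satisfying $\mathcal I$. It tests the $\alpha$-corners at the extended overlaps, and the $\beta$-corners between the extended rule heads and all equivalent states.

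## 3 Equivalence Relations Given by Equations

A finite test needs a finite description of the equivalence. We use equations between multisets of constraints.

**Definition 5 (parallel step).** An *equation* has the form "$H\doteq H'$ if $G$", with multisets $H,H'$ of CHR constraints and a built-in guard $G$. A *component* of a set $E$ of equations is a member of $E$ read in either direction, or an *identity* $p(\bar X)\doteq p(\bar X)$ with distinct variables $\bar X$. We put
$$\langle H_1\uplus\dots\uplus H_m;B\rangle\parallel_E\langle H'_1\uplus\dots\uplus H'_m;B\rangle$$
whenever "$H_i\doteq H_i'$ if $G_i$" are variants of components with pairwise disjoint variables and $B\models G_1\wedge\dots\wedge G_m$. The transitive closure of $\parallel_E$ is written $\approx_E$.

The relation $\parallel_E$ is reflexive and symmetric, and it is preserved when both sides are merged with the same state. Hence $\approx_E$ is a congruence. The class of $\bot$ is $\{\bot\}$.

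**Example 2 (Set Items, cont.).** Every finite tree can be written as $[t_1,\dots,t_n|r]$, where $n\ge0$ and $r$ is not a list cell. Let the built-in $\mathit{same}$ relate two trees with the same $r$ and the same set $\{t_1,\dots,t_n\}$. We use the equations
$$\mathit{set}(L)\doteq\mathit{set}(L')\ \text{ if }\mathit{same}(L,L'),\qquad \mathit{item}(A),\mathit{item}(B)\doteq\mathit{item}(A)\ \text{ if }A=B.$$
The split property fails. We have $\mathit{item}(a)\diamond\mathit{item}(a)\approx_E\mathit{item}(a)$, but the right side is not a merge of two states that each contain an item. Termination modulo $\approx_E$ fails too, because an item can be duplicated before every rule application.

Two steps from one state may be defined on different representatives. To compare them, we say that a transition is *displayed* on $\langle\mathbb G_0\uplus K;B\rangle$ if $B\models\mathbb G_0=H\wedge G$ for a variant of its rule and its target is $\langle B_c\uplus K;B\wedge B_b\rangle$. A parallel step is displayed on $\langle\mathbb G;B\rangle$ if $B$ entails $\mathbb G=\biguplus H_i$ and all $G_i$, and its target is $\langle\biguplus H_i';B\rangle$.

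**Lemma 2 (common representative).** Let $\langle\mathbb G;B\rangle$ represent $\sigma\ne\bot$, and consider a transition or a parallel step from $\sigma$. There are new local variables $\bar y$ and a constraint $B'$ with $B\models\exists\bar y\,B'$ such that the step is displayed on $\langle\mathbb G;B\wedge B'\rangle$. The variables of the head and guard, or of the components, can be taken among $\bar y$. Finitely many steps from $\sigma$ can be displayed on one representative.

The proof is in Appendix A.1. We next single out a class of equations for which ordinary termination will suffice.

**Definition 6 (direct equations).** A *deletion* is a component of the form "$H\uplus D\doteq H$ if $G$" with $D\neq\emptyset$. We write $\sigma\rightsquigarrow\sigma'$ for a parallel step that consists of one deletion and otherwise of identities. The set $E$ is *direct* if $\sigma\approx_E\sigma'$ implies $\sigma\rightsquigarrow^*u$, $\sigma'\rightsquigarrow^*v$ and $u\parallel_Ev$ for some $u,v$.

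**Lemma 3 (data, duplicates and garbage).** For each symbol $p$, let $\mathit{eq}_p$ be a built-in equivalence relation on argument tuples. Let $E$ consist of the equations "$p(\bar X)\doteq p(\bar Y)$ if $\mathit{eq}_p(\bar X,\bar Y)$" and, for each $p$, at most one of
$$p(\bar X),p(\bar Y)\doteq p(\bar X)\ \text{ if }\mathit{eq}_p(\bar X,\bar Y)\qquad\text{and}\qquad p(\bar X)\doteq\emptyset .$$
Then $E$ is direct.

The proof is in Appendix A.2. The lemma covers Example 2 and, with a built-in for permutations, the list equivalence of [10]. The equation $c,c\doteq d$, which serves in [10] as an example without the split property, is also direct. Two states equivalent under it differ by a number of replacements in one direction, and these form one parallel step.

## 4 Confluence Modulo Equivalence w.r.t. an Invariant

In this section $\approx$ is a congruence, ${\parallel}\subseteq{\approx}$ is reflexive and symmetric, and $\beta$-corners are taken for $\parallel$. We first reduce all corners to a set of test cases. We then show when their joinability implies confluence.

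**Definition 7 (basis).** A corner $(\tau,\sigma,\tau')$, taken up to renaming, *covers* the corners
$$(\tau\diamond_W\delta,\ \sigma\diamond_W\delta,\ \tau'\diamond_W\delta')\quad\text{with }\delta\approx\delta'.$$
A *basis* is a set of $\mathcal I$-corners that covers every $\mathcal I$-corner, except possibly $\alpha$-corners whose wings reach a common state in at most one step each.

By Lemma 1, all $\mathcal I$-corners are joinable if those of a basis are. A basis always exists, since we may take all $\mathcal I$-corners. For a finite basis we restrict the invariant.

**Definition 8 (structural invariant).** A property $\mathcal J$ of states is *hereditary* if $\mathcal J(\sigma\diamond_W\delta)$ and $\sigma\diamond_W\delta\ne\bot$ imply $\mathcal J(\sigma)$. An invariant is *structural* if its non-failed states are exactly those with $\mathcal J(\sigma)$ and $\#\sigma\in\Pi$, for a hereditary $\mathcal J$ and a set $\Pi\subseteq\mathbb N^s$. It is *effective* if $\mathcal J$ is decidable and $\Pi$ is given by a Presburger formula.

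The trivial invariant and $\mathcal S$ are structural. So are invariants such as "no two constraints have the same key" and "there are as many $p$ as $q$ constraints".

A *scheme* consists of a list of components and of either one rule or two rules, all renamed apart. With two rules, all components are identities. For each rule, the scheme specifies a symbol-preserving injection of its head into the union of the left sides of the components. The *store* of the scheme is the conjunction of all guards and of the equations given by the injections.

If the store is satisfiable, the scheme defines a corner. Its source consists of the left sides and the store, with all variables global. Its wings result from the two rules, or from the rule and the parallel step. The scheme and its corner are *critical* if every component contains the image of a head constraint. For finite $E$ there are finitely many critical schemes up to renaming.

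**Lemma 4 (finite basis).** Let $E$ be finite and $\mathcal I$ structural. There is a finite basis for $\parallel_E$, and it covers all $\alpha$-corners in $\mathcal I$ with $\delta=\delta'$. It is computable if the setting and $\mathcal I$ are effective. If $\Pi=\mathbb N^s$, the critical $\mathcal I$-corners form such a basis.

The proof is in Appendix A.3. The next lemma moves a bad pair downwards, and it will be used again in Section 5.

**Lemma 5 (descent).** Let $\mathcal P$ be $\mathcal I$-terminating, and suppose that a join has been fixed for every $\mathcal I$-corner.

1. If $\sigma\in\mathcal I$ is ambiguous, the ends of some fixed join form a bad pair of proper reducts of $\sigma$.
2. Let $\sigma\parallel\sigma'$ be a bad pair of unambiguous, non-final states. Then there is a bad pair $(u,v)$ with $\sigma\mapsto^+u$ and $\sigma'\mapsto^+v$. Either $u,v$ are the ends of a fixed join, or there are two fixed joins with ends $u,\sigma'$ and $v,\sigma$.

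*Proof.* 1. By termination, $\sigma$ reaches an ambiguous state $\rho$ that has no ambiguous successor. Two successors of $\rho$ then have different sets $\mathrm{NF}$. The ends of their join inherit these sets.

2. Take a step $\sigma\mapsto\tau$. The join of the corner $(\tau,\sigma,\sigma')$ gives $\sigma\mapsto^+u$ and $\sigma'\mapsto^*v$ with $u\approx v$. If the second derivation is nonempty, we take this pair. We treat a step from $\sigma'$ symmetrically. If both attempts fail, we have $\sigma\mapsto^+u\approx\sigma'$ and $\sigma'\mapsto^+v\approx\sigma$, and so $u\approx v$. In every case $\mathrm{NF}(u)=\mathrm{NF}(\sigma)\ne\mathrm{NF}(\sigma')=\mathrm{NF}(v)$. ∎

The new pair need not be related by $\parallel$. To repeat the descent, we must connect its members without losing the progress made.

**Definition 9 (ranking).** A *ranking* is a map $h$ from $\mathcal I$ to the ordinals with the following properties.

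- (R1) If $\sigma\mapsto\tau$, then $h(\sigma)>h(\tau)$.
- (R2) If $\sigma$ is final and $\sigma\approx\sigma'$, then $h(\sigma)\le h(\sigma')$.
- (R3) Any $\mathcal I$-states $\sigma\approx\sigma'$ are connected by a chain of $\mathcal I$-states of rank at most $\max(h(\sigma),h(\sigma'))$. Neighbours in the chain are related by $\parallel$, are related by a transition in either direction, or are equivalent and both final.

For an $\mathcal I$-terminating program, the *height* $h(\sigma)=\sup\{h(\tau)+1:\sigma\mapsto\tau\}$ satisfies (R1) and (R2).

**Theorem 1 (confluence modulo a congruence w.r.t. an invariant).** Let $\approx$ be any congruence, $\mathcal I$ any invariant and $\mathcal B$ a basis for $\parallel$. Then $\mathcal P$ is $\mathcal I$-terminating and $\mathcal I$-confluent modulo $\approx$ if and only if it has a ranking and all corners in $\mathcal B$ are joinable.

*Proof.* "⇒": Confluence makes every $\mathcal I$-corner joinable. The height satisfies (R3), because equivalent $\mathcal I$-states reduce to equivalent final states.

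"⇐": Termination follows from (R1), and all $\mathcal I$-corners are joinable. Suppose that there is a bad pair, and choose one whose larger rank $\mu$ is minimal. By Lemma 5(1), every $\mathcal I$-state of rank at most $\mu$ is unambiguous.

Consider the chain that (R3) provides for the chosen pair. The value of $\mathrm{NF}$ changes between two of its neighbours $\sigma,\sigma'$. It cannot change along a transition between unambiguous states, or between equivalent final states. Hence $\sigma\parallel\sigma'$ is a bad pair, and its members are not both final.

If neither is final, Lemma 5(2) gives a bad pair with both ranks below $\mu$. Otherwise, say $\sigma'$ is final and $\sigma\mapsto\tau$. Joining the corner $(\tau,\sigma,\sigma')$ gives $\sigma\mapsto^+u\approx\sigma'$. The pair $(u,\sigma')$ is bad, and $h(\sigma')\le h(u)<\mu$ by (R2) and (R1). Both cases contradict the choice of $\mu$. ∎

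The theorem is useful when a ranking is available without further work.

**Lemma 6 (existence of rankings).** A ranking exists in each of the following cases.

- (a) $\mathcal P$ is $\mathcal I$-terminating and $\parallel$ is $\approx$ itself.
- (b) $\mathcal P$ is $\mathcal I$-terminating, $E$ is direct, and $\mathcal I$ is closed under $\rightsquigarrow$.
- (c) $\approx_E$ maintains $\mathcal I$, and no infinite sequence $\sigma_0\approx_E\sigma_0'\mapsto\sigma_1\approx_E\sigma_1'\mapsto\cdots$ starts in $\mathcal I$.

In (b) and (c), the relations are $\approx_E$ and $\parallel_E$.

*Proof.* In (a), take the height and chains with one link.

In (b), take the height again. By directness, it suffices to show that deletions do not increase it. Write $\sigma\trianglerighteq\sigma'$ if $\sigma=\langle\mathbb G\uplus K;B\rangle$ and $\sigma'=\langle\mathbb G;B\rangle$ for some representatives. This relation contains $\rightsquigarrow$. If $\sigma\trianglerighteq\sigma'\mapsto\tau'$, display the transition on $\langle\mathbb G;B\wedge B'\rangle$ by Lemma 2, with new variables that avoid $K$. The same rule then gives $\sigma\mapsto\tau\trianglerighteq\tau'$. Induction on $h(\sigma)$ shows $h(\sigma')\le h(\sigma)$ for all $\mathcal I$-states $\sigma\trianglerighteq\sigma'$.

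In (c), put $h(\sigma)=\sup\{h(\tau)+1:\sigma\approx_E\sigma'\mapsto\tau\text{ for some }\sigma'\}$. This map is well defined and satisfies (R1). It is constant on each class, which gives (R2) and (R3). ∎

Case (a) contains the criterion of [10]. In our terms, the two test lemmas of that paper use the split property and minimal extensions to produce one particular basis for $\approx$. The other two cases give finite tests.

**Theorem 2 (finite test).** Let $E$ be finite, let $\mathcal I$ be structural, and assume (b) or (c) of Lemma 6. Then $\mathcal P$ is $\mathcal I$-confluent modulo $\approx_E$ if and only if the finitely many corners of Lemma 4 are joinable. This condition is decidable if the setting and $\mathcal I$ are effective and $\approx_E$ is decidable.

*Proof.* Combine Theorem 1 with Lemmas 4 and 6. In the effective case, each wing has a finite, computable set of reducts by König's lemma, so joinability is decidable. ∎

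**Example 3 (Set Items, cont.).** The program terminates, the equations are direct, and deletions preserve $\mathcal S$. Since $\mathcal S$ is hereditary, the critical corners suffice.

- *$\alpha$-corners.* The two rule applications share the $\mathit{set}$ constraint. If they also share the item, the wings coincide. Otherwise the wings reduce to $\mathit{set}([B,A|L])$ and $\mathit{set}([A,B|L])$, which are equivalent.
- *$\beta$-corners.* One component replaces $\mathit{set}(L)$ by $\mathit{set}(L')$ with $\mathit{same}(L,L')$. The other replaces $i$ copies of $\mathit{item}(A)$ by $j$ copies, where $i,j\in\{1,2\}$. The wings reduce to $L$ and $L'$ prefixed by $i$ and $j$ copies of $A$, and these results are equivalent.

Hence the program is $\mathcal S$-confluent modulo $\approx_E$.

## 5 Ground Equations

Even equations without variables can fall outside Theorem 2.

**Example 4.** The equation $a,b\doteq a,c$ makes $b$ and $c$ interchangeable while $a$ is present. No finite direct set generates this congruence. There are no valid deletions, and a single component would have to turn $a,b^n$ into $a,c^n$ for every $n$. Moreover, a terminating rule as simple as $b\Leftrightarrow c$ does not terminate modulo the congruence.

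Let $E$ be a finite set of ground equations without guards, and write $\approx$ for $\approx_E$. Let $a_1,\dots,a_k$ be the constraints in $E$, where constraints with equal arguments in the domain are identified. Multisets of these constraints are vectors in $\mathbb N^k$, and $E$ generates a congruence $\sim$ on $\mathbb N^k$. We write $\sigma+x$ for $\sigma$ with the multiset $x$ added, and $|\cdot|$ for the $\ell_1$-norm.

Every state $\sigma\ne\bot$ has a unique decomposition $\sigma^\circ+x$, where $x_i$ counts the constraints whose equality with $a_i$ is entailed by the store. The states equivalent to $\sigma$ are exactly the states $\sigma'=\sigma^\circ+y$ with $x\sim y$. For these we put $\sigma'-\sigma=y-x$ and call $|y-x|$ their *distance*. We also write $\sigma+g$ for $\sigma^\circ+(x+g)$ if $g\in\mathbb Z^k$ and $x+g\ge0$.

We use the theorem of Eilenberg and Schützenberger [8] (see also [11]) that every congruence on $\mathbb N^k$ is a semilinear subset of $\mathbb N^{2k}$. That is, it is a finite union of linear sets $b+\mathbb Np_1+\dots+\mathbb Np_r$, each with a base $b$ and periods $p_i$.

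**Lemma 7 (cubes).** From $E$ one can compute a Presburger formula for $\sim$ and a number $M$ with the following property. If $x\sim y$, there are $g_1,\dots,g_m\in\mathbb Z^k$, with $m\ge1$, $|g_j|\le M$ and sum $y-x$, such that for every $Q\subseteq\{1,\dots,m\}$ the vector $x+\sum_{j\in Q}g_j$ is nonnegative and equivalent to $x$.

*Proof.* Let $M$ bound the norms of all bases and periods in a semilinear description of $\sim$. Write $(x,y)=(x_0,y_0)+\sum_i(p_i,p_i')$ with a base and periods, allowing repetitions. Then $x_0\sim y_0$ and
$$x_0+p_i\sim y_0+p_i'\sim x_0+p_i'.$$
Starting from $x$, we can therefore replace any selection of the $p_i$ by the corresponding $p_i'$, one at a time, and finally $x_0$ by $y_0$ if desired. Take the vectors $y_0-x_0$ and $p_i'-p_i$ as the $g_j$.

To compute the description, search through all semilinear sets $L$ in parallel. Accept $L$ if it is a congruence containing $E$, and if every base, and every base plus one of its periods, has a derivation from $E$. The first condition is a Presburger sentence and gives ${\sim}\subseteq L$. The second is semi-decidable and gives $L\subseteq{\sim}$ by the replacement argument above. The search succeeds by the cited theorem. ∎

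For the rest of this section, $\parallel$ relates equivalent states of distance at most $M$, and it relates $\bot$ to itself. Let $\mathcal I$ be structural, given by $\mathcal J$ and $\Pi$.

A *ground scheme* $\theta$ consists of a rule with head $H_0\uplus H_1$ and a symbol-preserving map from $H_1$ to $\{a_1,\dots,a_k\}$. Let $l\in\mathbb N^k$ be the multiset of images. Let $B_\theta$ conjoin the guard with the equations between $H_1$ and its images; we require $B_\theta$ to be satisfiable. There are finitely many ground schemes.

For $n\in\mathbb N^s$, let $K_n$ be a multiset of constraints with count vector $n$ and distinct new variables as arguments. Put $\rho_n=\langle H_0\uplus K_n;B_\theta\rangle$, with all variables global. For $x\ge l$ and $x\sim y$, let $\theta[n,x,y]$ be the $\beta$-corner for $\approx$ with source $\rho_n+x$ and right wing $\rho_n+y$, in which the rule is applied to $H_0$ and $l$. Let $N_\theta$ be the set of such triples $(n,x,y)$ with $\#(\rho_n+x)\in\Pi$ and $\#(\rho_n+y)\in\Pi$.

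**Definition 10 (ground test).** The set $\mathcal T$ consists of the $\alpha$-corners from Lemma 4 and of all $\mathcal I$-corners $\theta[n,x,y]$ such that $(n,x,y)$ is componentwise minimal in $N_\theta$, or in $N_\theta\cap\{y-x=d\}$ for some $d$ with $|d|\le M$.

By Dickson's lemma, $\mathcal T$ is finite.

**Lemma 8 (ground corners).** Let $(\tau,\sigma,\sigma')$ be an $\mathcal I$-corner with $\sigma\approx\sigma'$. Up to renaming, there are $(\tau_0,\sigma_0,\sigma_0')\in\mathcal T$ with $\sigma_0\approx\sigma_0'$, a state $\delta$, a set $W$ and $\xi,\xi'\in\mathbb N^k$ such that
$$\tau=\tau_0\diamond_W(\delta+\xi),\qquad\sigma=\sigma_0\diamond_W(\delta+\xi),\qquad\sigma'=\sigma_0'\diamond_W(\delta+\xi').$$
If $\sigma\parallel\sigma'$, one can take $\xi=\xi'$.

*Proof.* Write $\sigma=\sigma^\circ+x'$ and $\sigma'=\sigma^\circ+y'$. By Lemma 2, we can display the transition on $\langle\mathbb G\uplus x';B\rangle$, where $\langle\mathbb G;B\rangle$ represents $\sigma^\circ$. The head constraints matched in $x'$ determine a ground scheme $\theta$. If $n'$ counts the unmatched constraints of $\mathbb G$, then $(n',x',y')\in N_\theta$.

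Choose a minimal $(n,x,y)\le(n',x',y')$ in $N_\theta$. If $\sigma\parallel\sigma'$, choose it minimal subject to $y-x=y'-x'$ instead. Select unmatched constraints of $\mathbb G$ with count vector $n$. Let $\delta$ consist of the other unmatched constraints, the store $B$, and equations between $K_n$ and the selected constraints. Let $W$ be the variables of $\rho_n$, which are global in $\delta$.

The three identities hold with $\xi=x'-x$ and $\xi'=y'-y$. Heredity gives $\mathcal J$ for $\rho_n+x$ and $\rho_n+y$, so $\theta[n,x,y]\in\mathcal T$. ∎

**Theorem 3 (ground equations).** Let $E$ be a finite set of ground equations and $\mathcal I$ a structural invariant maintained by $\approx_E$. Assume that $\mathcal P$ terminates on $\sigma+z$ for all $\sigma\in\mathcal I$ and $z\in\mathbb N^k$, as every terminating program does. Then $\mathcal P$ is $\mathcal I$-confluent modulo $\approx_E$ if and only if all corners in $\mathcal T$ are joinable. If the setting and $\mathcal I$ are effective, this condition is decidable.

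*Proof.* Necessity is clear, since $\mathcal T$ consists of $\mathcal I$-corners. In the effective case, the sets in Definition 10 are Presburger definable, so their minimal elements are computable. The relation $\approx$ is decidable by Lemma 7, and hence so is joinability.

For sufficiency, assume that the corners in $\mathcal T$ are joinable and that a bad pair exists. Repeated descent will give an infinite sequence of derivations with jumps between them. We arrange that the accumulated jumps stay bounded. Finitely many extra constraints then turn the sequence into one infinite derivation.

*Step 1: joins have bounded distance.* Fix a join for each corner in $\mathcal T$. Let $\Delta_0$ bound the distances of their non-failed ends. By Lemmas 4 and 8, every $\mathcal I$-corner for $\parallel$ arises from a corner in $\mathcal T$ by merging all three states with the same state. Merging turns ends $w+x$ and $w+y$ into $w'+x$ and $w'+y$ for a common $w'$. We can thus fix, for every $\mathcal I$-corner for $\parallel$, a join whose ends are both $\bot$ or have distance at most $\Delta_0$.

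*Step 2: if $\sigma'\in\mathcal I$ is final and $\sigma\approx\sigma'$, then $\mathrm{NF}(\sigma)$ contains the class of $\sigma'$.* This is clear if $\sigma$ is final. Otherwise take $\sigma\mapsto\tau$ and apply Lemma 8. Since $\sigma'$ is final and not failed, $\sigma_0'$ is final by monotonicity. The join of the test corner therefore gives $\tau_0\mapsto^*u_0\approx\sigma_0'\approx\sigma_0$. Merging with $\delta+\xi$ gives $\sigma\mapsto^+u\approx\sigma$. The claim follows by induction along $\mapsto$.

*Step 3: successors.* Put $\Delta=2\Delta_0+M$. We claim that every bad pair $\sigma\parallel\sigma'$ has a *successor*, meaning a bad pair of distance at most $\Delta$ in which each member is a proper reduct of $\sigma$ or of $\sigma'$.

If one of the two states is ambiguous, use Lemma 5(1). Otherwise neither is final, by Step 2, and Lemma 5(2) applies. The distance bound follows from Step 1 and the triangle inequality. Bad pairs never contain $\bot$.

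*Step 4: types.* For each $d$ with $|d|\le\Delta$, the set $\{x:x\sim x+d\}$ has finitely many minimal elements. For each of them, fix a decomposition of $d$ by Lemma 7. It remains valid for all larger $x$. We obtain finitely many *types* $t=(g_{t,1},\dots,g_{t,m_t})$, with sums $d_t$.

Every bad pair $(u,v)$ of distance at most $\Delta$ has a type $t$ with $v=u+d_t$. Adding the vectors $g_{t,j}$ to $u$ *in any order* gives a $\parallel$-chain from $u$ to $v$. This chain lies in $\mathcal I$, because $\approx$ maintains $\mathcal I$. Some two neighbours in it form a bad pair. The same argument, applied with Lemma 7 to an arbitrary bad pair, gives a bad pair $(u_0,v_0)$ of distance at most $M$.

*Step 5: choosing the orders.* Keep a counter $c_{t,j}$ for each vector of each type, initially zero. Round $n=0,1,\dots$ starts with a bad pair $(u_n,v_n)$ of type $t_n$ and performs three actions.

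1. If all counters of $t_n$ are positive, decrease each by one and put $\varepsilon_n=1$. Otherwise put $\varepsilon_n=0$. Let $w_n=u_n+\varepsilon_nd_{t_n}$, which is $u_n$ or $v_n$.
2. If $n\ge1$, then $w_n$ is a proper reduct of a state $s_n$ on the chain of round $n-1$. This state arises from $u_{n-1}$ by adding an initial segment of the vectors, in the order used in that round. Increase the counters of these vectors by one.
3. Order the vectors of $t_n$ by nondecreasing counter and form the chain from $u_n$ to $v_n$. Choose a bad pair of neighbours, and let $(u_{n+1},v_{n+1})$ be its successor.

The counters of one type always differ by at most one. Indeed, action 1 changes them uniformly, and action 2 increases an initial segment of a list that is still sorted.

Let $\mu_t$ be the least counter of type $t$. Let $\pi_t$ count the rounds of type $t$ for which action 1 has been performed, but action 2 of the following round has not. Always $\pi_t\le2$. The inequality $\mu_t+\pi_t\le2$ is preserved: action 1 either leaves the sum unchanged or happens with $\mu_t=0$, and action 2 lowers $\pi_t$ by one while raising $\mu_t$ by at most one. Hence all counters lie between $0$ and $3$.

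*Step 6: an infinite derivation.* The states $s_i$ and $w_{i-1}$ lie on the same chain. Put $e_n=\sum_{i=1}^n(s_i-w_{i-1})$. The $i$-th summand is the sum of the vectors counted in action 2 of round $i$, minus $\varepsilon_{i-1}d_{t_{i-1}}$. With the counter values after round $n$, we therefore have
$$e_n=\sum_{t,j}c_{t,j}\,g_{t,j}+\varepsilon_nd_{t_n},\qquad |e_n|\le Z:=4\sum_{t,j}|g_{t,j}|.$$
So $z_n=(Z,\dots,Z)-e_n$ lies in $\mathbb N^k$. Since $z_{n-1}-z_n=s_n-w_{n-1}$, monotonicity gives
$$w_{n-1}+z_{n-1}\;=\;s_n+z_n\;\mapsto^+\;w_n+z_n\qquad(n\ge1).$$
This is an infinite derivation from $w_0+z_0$ with $w_0\in\mathcal I$, contrary to the assumption. ∎

## 6 Undecidability

We now show that the hypotheses of Theorem 2 cannot be replaced by termination alone, and that Theorem 3 does not extend to equations with one variable.

**Theorem 4 (one variable).** Over finite trees with equality, there is a fixed finite set $E$ of unguarded equations, each with at most one variable, such that $\approx_E$ is decidable and has finite classes, while confluence modulo $\approx_E$ is undecidable. This holds for the trivial invariant and for programs that are terminating and confluent.

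*Proof.* Apply the standard reduction from halting to the modified Post correspondence problem [13] to a universal Turing machine. Only the first pair of words depends on the input. We obtain fixed pairs of nonempty words $(\mathbf u_i,\mathbf v_i)$, $1\le i\le n$, for which it is undecidable, given $(\mathbf u_0,\mathbf v_0)$, whether
$$\mathbf u_0\mathbf u_{i_1}\cdots\mathbf u_{i_m}=\mathbf v_0\mathbf v_{i_1}\cdots\mathbf v_{i_m}\quad\text{for some }m\ge0\text{ and }i_1,\dots,i_m\in\{1,\dots,n\}.\tag{$*$}$$

The unary function symbols are the letters and $f_1,\dots,f_n$. The constants are $e,o,q,q_i,q_i'$, and the constraint symbols are $c,w,l,r$. The set $E$ consists of
$$\begin{aligned}
c(q),\,w(f_i(X))&\doteq c(q_i),\,w(X), &\quad c(q_i),\,l(X)&\doteq c(q_i'),\,l(\mathbf u_i(X)),\\
c(q_i'),\,r(X)&\doteq c(q),\,r(\mathbf v_i(X)), & c(o),\,l(e),\,r(e)&\doteq c(q),\,l(e),\,r(e).
\end{aligned}$$
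The program contains the first three families as rules from left to right. It also contains $p(X),p(Y)\Leftrightarrow\mathit{false}$ for each of the four symbols $p$, and the *accepting rule*
$$c(q),\,w(e),\,l(U),\,r(V)\Leftrightarrow\mathbf u_0(U)=\mathbf v_0(V)\mid\mathit{false}.$$

We solve the store of a non-failed state and apply the bindings to its constraints. Rules and equations then apply by syntactic matching, with the remaining variables acting as constants.

Give weight $1$ to the letters, $|\mathbf u_i|+|\mathbf v_i|$ to $f_i$ and $q_i$, and $|\mathbf v_i|$ to $q_i'$. Everything else has weight $0$. The equations preserve the total weight, the vector $\#\sigma$, and the variables that occur. Hence the classes are finite and can be computed.

Write $\rightharpoonup$ for one application of an equation from left to right. Count $3$ for each symbol $f_i$ in a $w$ constraint, $2$ for each $c(q_i)$, and $1$ for each $c(q_i')$ or $c(o)$. Every $\rightharpoonup$ step lowers this count, so $\rightharpoonup$ and the program terminate.

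Call a state *crowded* if it has two constraints with the same symbol. Crowded states form a union of classes, and every maximal derivation from them ends in $\bot$. On the other non-failed states, $\rightharpoonup$ is deterministic. Each of their classes therefore has exactly one $\rightharpoonup$-irreducible member. Call the class *accepting* if the accepting rule applies to this member. That rule applies to no other member.

In such a class, a state containing $c(o)$ is final. From any other state, the program follows $\rightharpoonup$ to the irreducible member, and then fails if the class is accepting. Thus every state has a unique final state, and the program is confluent. It has a bad pair exactly if some accepting class has a member containing $c(o)$.

Such a member must be of the form $c(o),l(e),r(e),w(f_{i_m}(\cdots f_{i_1}(e)\cdots))$. The class of this state is accepting exactly if $i_1,\dots,i_m$ satisfy the equation in $(*)$. So the program is confluent modulo $\approx_E$ if and only if $(*)$ has no solution. ∎

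For these programs a finite basis is computable and its joinability is decidable. By Theorem 1, the existence of a ranking is therefore undecidable in general.

## 7 Discussion and Related Work

The closest work is that of Gall and Frühwirth [10]. We use their semantics and their joinability lemma. Theorem 1 with Lemma 6(a) dispenses with the split property, with maintenance of the invariant and with minimal extensions, although its basis may be infinite. Theorems 2 and 3 give finite tests for classes that include congruences without the split property. Lemma 4 adapts the minimal extensions of Duck, Stuckey and Sulzmann [7] and Raiser [18] from states to corners.

Christiansen and Kirkeby [4, 5, 6] treat arbitrary invariants and equivalences in a meta-language. Their method also handles groundness invariants and non-logical built-ins, which our finite tests do not. Their test cases contain meta-level constraints for the invariant and the equivalence, and they may have to be split into infinitely many cases. Those papers do not give a decision procedure.

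Overlapping rules with equations goes back to Huet [14], whose theorem concerns left-linear term rewriting systems that terminate modulo the equations. Case (c) of Theorem 2 carries this idea over to CHR with invariants. The later critical pair theorems in [15, 16, 17] also assume termination modulo the equations.

Aoto and Toyama [2] give a sufficient criterion that requires termination only relative to a part of the equations and restricts the shape of the joins. It is the closest precursor of Theorem 1 that we know. Condition (R3) is related to the connectedness criterion of Winkler and Buchberger [20].

The proof of Theorem 3 combines the semilinearity of congruences [8] with a round-robin choice that keeps an accumulated error bounded. The latter idea is familiar from rotor walks [12] and vector balancing [3]. We know of no earlier use of it in a confluence proof, and of no earlier decision procedure for confluence of terminating first-order CHR programs modulo arbitrary ground equations.

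## 8 Conclusion and Future Work

Confluence modulo a congruence can be characterized without the split property, by a ranking and a joinable basis. For finitely many equations and structural invariants, this leads to finite tests under the hypotheses of Theorem 2, and a separate argument gives the test of Theorem 3. For terminating programs and the trivial invariant, the number of variables per equation marks an exact boundary. With none, the problem is decidable in every effective setting. With one, it is undecidable over finite trees.

Two questions remain open here. Theorem 3 assumes termination after ground constraints have been added to an invariant state, and we do not know whether $\mathcal I$-termination suffices. The equations of Theorem 4 use function symbols, and it would be interesting to settle the case of one-variable equations without them, such as $a(X),b(X)\doteq a(X),c(X)$.

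## A Proofs

### A.1 Common Representatives (Lemma 2)

We use the following consequence of Definition 3. Suppose that $B\models\exists\bar y\,B'$. Then adding $B'$ to a representative does not change its state, provided that its store entails $B$ and the local variables $\bar y$ do not occur in it.

The given step is defined on some representative $\langle\mathbb G';C\rangle$ of $\sigma$. Replace each global variable $X$ of the rule variant or of the components by a new local variable $X'$, and add $X'=X$ to $C$. This changes neither source nor target. Rename all local variables of the step apart from those of $\langle\mathbb G;B\rangle$. Let $\bar y$ be these variables, except the ones that occur only in a rule body.

Put $B'=(\mathbb G=\mathbb G'\wedge C)$. Definition 3 gives $B\models\exists\bar y\,B'$. It also gives $C\models\exists\bar x\,(\mathbb G=\mathbb G'\wedge B)$, where $\bar x$ are the local variables of $\langle\mathbb G;B\rangle$. By the second entailment, we may add $\mathbb G=\mathbb G'\wedge B$ to the store of the target. In the target of a transition, we may then replace the unmatched constraints of $\mathbb G'$ by their partners in $\mathbb G$. The step is now displayed on $\langle\mathbb G;B\wedge B'\rangle$.

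By the first entailment, steps that were displayed before remain displayed. The construction can therefore be repeated. ∎

### A.2 Directness (Lemma 3)

Let $\parallel_0$ consist of the parallel steps that use only identities and equations $p(\bar X)\doteq p(\bar Y)$. A parallel step can be carried out one component at a time, so $\approx_E$ is the equivalence generated by $\parallel_0$ and $\rightsquigarrow$. The failed state is related only to itself. For any other state, we display two steps from it on one representative by Lemma 2, and obtain three facts.

1. *The relation $\parallel_0$ is an equivalence.* Two steps from a state replace each constraint by $\mathit{eq}_p$-related ones, and $\mathit{eq}_p$ is symmetric and transitive.
2. *If $\sigma\parallel_0\sigma'$ and $\sigma\rightsquigarrow\tau$, then $\sigma'\rightsquigarrow\tau'$ for some $\tau'\parallel_0\tau$.* Delete the constraint at the same position. If it was a duplicate of another constraint, the two replacements are again $\mathit{eq}_p$-related.
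3. *If $\sigma\rightsquigarrow\tau_1$ and $\sigma\rightsquigarrow\tau_2$, then $\tau_1\parallel_0\tau_2$, or both have a common $\rightsquigarrow$-successor.* If the same position is deleted, the results coincide. If one deleted constraint is the partner that justifies the other deletion, the two are $\mathit{eq}_p$-related, and $\tau_1\parallel_0\tau_2$. Otherwise each deletion remains possible after the other.

By facts 2 and 3, the reflexive closure of the relation that $\rightsquigarrow$ induces on $\parallel_0$-classes has the diamond property. It is therefore Church–Rosser, and $\approx_E$-equivalent states have classes that reduce to a common class. By fact 2, these reductions can be carried out from the given states. Their results are related by ${\parallel_0}\subseteq{\parallel_E}$. ∎

### A.3 Finite Bases (Lemma 4)

Let $F$ be the finite set of components, up to renaming. Every scheme arises from a critical scheme $\kappa$ by adding components that contain no image of a head constraint. Write $\kappa[n]$ for the result, where $n\in\mathbb N^F$ counts the added components. If $\kappa$ has two rules, only identities may be added.

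Let $N_\kappa$ be the set of admissible $n$ for which the left sides of $\kappa[n]$ have their count vector in $\Pi$. If $\kappa$ has one rule, we require the same of the right sides. Let $\mathcal B$ consist of the $\mathcal I$-corners defined by the schemes $\kappa[n]$ with $n$ minimal in $N_\kappa$. This set is finite by Dickson's lemma.

In the effective case, $N_\kappa$ is Presburger definable. Its minimal elements can be computed, and satisfiability of the stores and membership in $\mathcal I$ can be tested. If $\Pi=\mathbb N^s$, the only minimal element is $0$.

Now consider any $\mathcal I$-corner. Display both of its steps on one representative $\langle\mathbb G;B\rangle$ by Lemma 2. For an $\alpha$-corner, also display the parallel step that consists of identities. This determines a scheme $\kappa[n']$ with $n'\in N_\kappa$ whose store is entailed by $B$. Choose a minimal $n\le n'$ in $N_\kappa$, and select components accordingly. The store of $\kappa[n]$ is satisfiable, because $B$ entails it.

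Let $W$ be the variables of the heads, guards and components of $\kappa[n]$, renamed to new global variables, also in $B$. Let $\delta$ consist of the left sides of the unselected components and the store $B$. Let $\delta'$ consist of their right sides and the same store. Then $\delta\parallel_E\delta'$, and $\delta=\delta'$ for an $\alpha$-corner.

Merging the three states of $\kappa[n]$ with $\delta$, $\delta$ and $\delta'$, and hiding $W$, gives back the given corner. By heredity, the source of $\kappa[n]$ satisfies $\mathcal J$, and so does its right wing in the case of a $\beta$-corner. Since $n\in N_\kappa$, these states lie in $\mathcal I$. The remaining wings lie in $\mathcal I$ because it is an invariant. Hence the corner of $\kappa[n]$ belongs to $\mathcal B$ and covers the given one. ∎
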